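\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\an}{\alpha_{\mathrm{an}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Local Approximability of Max-Min Programs on \\ Every Family of Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when knowledge of the network helps a local (constant-time) algorithm to approximate max-min LPs. Fix any family of bounded-degree networks, with any side information at the nodes, and consider programs whose constraints span a bounded number of hops. There are only two outcomes. If the networks can be broken into bounded pieces in constant time, with each node deleted with arbitrarily small probability, then every concave max-min problem has a local approximation scheme. If they cannot, then for every such problem the best local ratio is exactly that of anonymous algorithms on unrestricted instances. For max-min LPs the ratio is therefore either $1$ or $\Delta_I(1-1/\Delta_K)$. When the algorithm sees the program but not the network, approximation schemes exist precisely when deep binary trees do not embed in the networks with bounded dilation.
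\end{abstract}

\section{Introduction}

Suppose that a provider connects each customer $k$ to two access points $i(k)$ and $i'(k)$, and that each access point has unit capacity and at most three customers. A fair division of bandwidth is a solution of
\begin{equation}\label{eq:toy}
\begin{aligned}
 &\text{maximise } && \min_k \,(x_{k,i(k)}+x_{k,i'(k)})\\
 &\text{subject to } && \textstyle\sum_k x_{k,i}\le 1 \text{ for each } i,\qquad x\ge 0 .
\end{aligned}
\end{equation}
Setting every variable to $1/3$ gives each customer $2/3$. If the connections form a tree, each customer can have a whole unit: root the tree at an access point, and give every other access point to the customer above it. A node that sees only a bounded neighbourhood cannot tell which way is up, and indeed the best ratio for such algorithms is $3/2$~\cite{source,ipdps}.

A real provider knows more. A customer and its access points lie within a few hops of each other in a physical network, and that network has some structure. If it is a grid, every ratio above $1$ is achievable. It might instead be planar, or highly symmetric, or its nodes might store coordinates or routing tables. Which of these help? Could some of them help a little, and bring the ratio from $3/2$ down to, say, $5/4$?

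We answer both questions for all bounded-degree networks and all side information.
\begin{itemize}
\item There is no partial help. If the worst-case ratio can be beaten for every bound on the number of hops, then there is an approximation scheme.
\item What helps one problem helps all. Beating $3/2$ for~\eqref{eq:toy} in this sense yields an approximation scheme for every concave max-min problem.
\item One method always suffices: cut the network into small random pieces, solve each piece, and average.
\end{itemize}

\subsection{Local Algorithms}

A \emph{network} is a finite or countable graph $G$ whose nodes carry labels. A label contains an integer identifier, unique within $G$, and may contain anything else. A \emph{family} $\F$ is any set of networks with a common degree bound $D\ge2$. The ball $B(u,r)$ consists of the nodes within distance $r$ of $u$; it has at most $D^{r+1}$ nodes.

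Each node receives its label and the identifiers of its neighbours as local input. An algorithm has \emph{horizon} $r$ if the output at $u$ is determined by the local inputs in $B(u,r)$, and it is \emph{local} if it has a finite horizon. The algorithm may be tailored to $\F$, and computation within a node is unrestricted. Algorithms are deterministic unless stated otherwise. A randomised algorithm has finitely many private random bits at each node, and one shared random variable with a finite range.

\begin{definition}
A family $\F$ is \emph{$\epsilon$-fragile} if, for some $r$, a randomised algorithm with horizon $r$ selects a set $Z$ of nodes in each $G\in\F$ so that
(i)~every component of $G-Z$ always has at most $r$ nodes, and
(ii)~$\Pr[u\in Z]\le\epsilon$ for every node $u$.
The family is \emph{locally fragile} if it is $\epsilon$-fragile for all $\epsilon>0$.
\end{definition}

\begin{example}\label{ex:rooted}
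Rooted trees in which each label names the parent are locally fragile. Each node draws a random priority and picks the node of least priority among itself and its $n-1$ nearest ancestors. A node of depth at least $n$ joins $Z$ if its pick differs from that of its parent. This has probability about $2/(n+1)$, and the remaining components have height at most $2n$. Without the parent pointers, trees are not locally fragile (Corollary~\ref{cor:minor}).
\end{example}

\subsection{Concave Max-Min Problems}

An instance has finite disjoint sets $V$ of \emph{agents}, $I$ of \emph{resources} and $K$ of \emph{parties}. Resources and parties are called \emph{constraints}; agents and constraints are called \emph{objects}. Each constraint $c$ has a nonempty list $V_c$ of distinct agents, and $x_c$ denotes the restriction of $x\in[0,1]^V$ to this list. The task is to
\begin{equation}\label{eq:prog}
\begin{aligned}
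 &\text{maximise } && \omega=\min_{k\in K} b_k(x_k)\\
 &\text{subject to } && x_i\in Y_i\quad\forall i\in I,\qquad x\in[0,1]^V .
\end{aligned}
\end{equation}
Each $b_k$ is continuous, concave and nonnegative. Each $Y_i\subseteq[0,1]^{V_i}$ is nonempty, closed and convex, and is closed under decreasing coordinates. We write $\omega^*$ for the optimum. A feasible $x$ has \emph{ratio} $\alpha$ if $b_k(x_k)\ge\omega^*/\alpha$ for all $k\in K$.

The \emph{incidence graph} joins each constraint $c$ to the agents in $V_c$. A \emph{problem} $\Pi$ of degree $\Delta\ge2$ is given by a catalogue of admissible sets $Y_i$ and functions $b_k$. Its instances are all programs~\eqref{eq:prog} built from the catalogue whose incidence graph has maximum degree at most~$\Delta$.

\begin{example}
In a \emph{max-min LP}, $Y_i$ is given by $\sum_v a_{iv}x_v\le1$ and $b_k=\sum_v c_{kv}x_v$, with nonnegative coefficients, $|V_i|\le\Delta_I$ and $|V_k|\le\Delta_K$. Here $2\le\Delta_I,\Delta_K\le\Delta$. The usual formulation omits the bounds $x_v\le1$. The difference is immaterial: they are implied once each agent rescales its variable, and conversely each of them is a resource with one agent.
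\end{example}

\subsection{Local, Distributed Setting}

An instance is \emph{hosted} on a network $G$ by a map $h$ from objects to nodes. The hosting has \emph{dilation} $s$ if adjacent objects are mapped within distance $s$ of each other. An object is named by the identifier of its host and a serial number among the objects of that host. The local input of a node also describes its objects: their types, the names of the adjacent objects, and the sets $Y_i$ and functions $b_k$. Node $h(v)$ outputs $x_v$. Let
\[
 \alpha_s(\F,\Pi)
\]
be the infimum of the ratios that a local algorithm can guarantee on all instances of $\Pi$ hosted with dilation $s$ on members of $\F$.

We compare this with a setting that offers no help at all. An \emph{anonymous} algorithm runs on the incidence graph and must handle every instance of $\Pi$. It has no identifiers. Each object merely numbers its incident edges with \emph{ports} $1,2,\dots$. With horizon $r$, the value $x_v$ is a function of the tree of non-backtracking walks of length at most $r$ from $v$, together with the ports and constraints met on them. Let $\an(\Pi)$ be the infimum of the ratios of anonymous local algorithms. The hosts can simulate such an algorithm, so
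\begin{equation}\label{eq:trivial}
 \alpha_1(\F,\Pi)\le\alpha_2(\F,\Pi)\le\dots\le\an(\Pi).
\end{equation}
Throughout, ratios are at least $1$.

\subsection{Prior Work and Contributions}

Flor\'een, Hassinen, Kaski and Suomela~\cite{source} set out to characterise the local approximability of max-min LPs, and settled the case of 0/1 coefficients with $\Delta_K=2$. The dependence on the degree bounds is now known. For max-min LPs, with general or with 0/1 coefficients,
\begin{equation}\label{eq:known}
 \an=\Delta_I(1-1/\Delta_K);
\end{equation}
see \cite[Theorem~2]{tight} for the lower bound and \cite[Theorem~1.2]{optimal} for the anonymous algorithm. Much less was known about the dependence on the network. There is an approximation scheme if $|B(u,r+1)|/|B(u,r)|\to1$ uniformly in $u$~\cite{ipdps}, and the known lower bounds use specially constructed networks whose labels are just identifiers. Our main result covers every family.

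\begin{theorem}\label{thm:main}
Let $\F$ be a family of networks.
\begin{enumerate}
\item[(a)] If $\F$ is locally fragile, then $\alpha_s(\F,\Pi)=1$ for every problem $\Pi$ and every $s$.
\item[(b)] Otherwise, for each $\Delta$ there is an $s_0$ such that $\alpha_s(\F,\Pi)=\an(\Pi)$ for every problem $\Pi$ of degree $\Delta$ and every $s\ge s_0$. This remains true if the incidence graph is a tree and each node hosts at most one object.
\end{enumerate}
\end{theorem}

Combining this with~\eqref{eq:known} gives the following.

\begin{corollary}
On any family, and for all sufficiently large dilations, the best local ratio for max-min LPs is $1$ if the family is locally fragile and $\Delta_I(1-1/\Delta_K)$ if it is not. The same holds for 0/1 max-min LPs.
\end{corollary}

Some dilation is needed in~(b): when the network is the incidence graph itself, intermediate ratios do occur \cite[Theorem~3]{tight}, \cite{ipdps}.

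Next we give a condition on the topology alone. Call $\F$ \emph{tree-free} if for each $s$ there is a finite complete binary tree that has no injective map of dilation $s$ into a member of $\F$. Every family of uniformly subexponential growth is tree-free, and so are some families of exponential growth (Example~\ref{ex:exp}).

\begin{theorem}\label{thm:treefree}
Every tree-free family is locally fragile.
\end{theorem}

By Example~\ref{ex:rooted}, the converse fails. However, tree-freeness is the exact criterion in the model of \cite{source,tight}, where the agents see only the program. Call an algorithm \emph{blind} if it runs on the incidence graph, labelled with arbitrary distinct identifiers and nothing else. Let $\Pi[\F,s]$ consist of the instances of $\Pi$ that can be hosted injectively with dilation $s$ on a member of~$\F$.

\begin{theorem}\label{thm:blind}
If $\F$ is tree-free, the infimum of the ratios of blind local algorithms on $\Pi[\F,s]$ is $1$ for all $\Pi$ and $s$. Otherwise it is $\an(\Pi)$ for all $\Pi$ and all sufficiently large $s$.
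\end{theorem}

Theorem~\ref{thm:treefree} also answers a question of Liu, Ma and Wu~\cite{lmw} about \'etale groupoids (Corollary~\ref{cor:groupoid}). Our proofs use compactness, and they give no explicit horizon in Theorem~\ref{thm:treefree}.

Theorem~\ref{thm:main}(a) is the familiar averaging of local solutions \cite{kmw,ipdps,dn}; the new content of that theorem is~(b). The closest results of this kind remove identifiers from local algorithms \cite{ns,ghs}. They require the input to range over all identifier assignments, and \cite{ghs} also requires closure under lifts. Our $\F$ has no closure properties.

Local fragility is a locally computable form of the fractional fragility of Dvo\v{r}\'ak~\cite{dvorak}. It parallels the randomised hyperfiniteness of Elek and Tim\'ar~\cite{et}; for random decompositions that need not be locally computable, see Elek~\cite{elek}. For Cayley graphs, tree-freeness is supramenability~\cite{kmr}.

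To prove~(b) we place a regular tree in the networks at random, in such a way that the surroundings look the same from all of its vertices. The model for this is the theorem of Gaboriau and Lyons~\cite{gl} on non-amenable groups; see also \cite{monod,bhi}. Those results start from a group or an invariant measure, and we have neither. We borrow several tools from that area: testing amenability against all quasi-invariant measures~\cite{adr}, exhaustion by F{\o}lner sets \cite{cfw,kai}, the Maharam extension~\cite{maharam}, and percolation under a small spectral radius \cite{psn,thom}. Our drains are a local version of the flows of Block and Weinberger~\cite{bw}.

Section~\ref{sec:avg} proves Theorem~\ref{thm:main}(a). Sections~\ref{sec:def} and~\ref{sec:anon} reduce Theorems~\ref{thm:treefree} and~\ref{thm:main}(b) to one statement about networks, Lemma~\ref{lem:key}. Sections~\ref{sec:measure}--\ref{sec:trees} prove that lemma. Section~\ref{sec:cons} proves Theorem~\ref{thm:blind} and treats particular families.

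\section{Averaging over Pieces}\label{sec:avg}

Theorem~\ref{thm:main}(a) follows from the next lemma by letting $\epsilon\to0$.

\begin{lemma}
If $\F$ is $\epsilon$-fragile and $\delta=\epsilon D^{2s+1}<1$, then $\alpha_s(\F,\Pi)\le1/(1-\delta)$ for every $\Pi$.
\end{lemma}
\begin{proof}
Sample $Z$. Call an agent $v$ \emph{safe} if $B(h(v),s)$ avoids $Z$. All constraints adjacent to a safe agent are hosted in its component of $G-Z$.

For each component, form the following program. Its variables are the safe agents of the component, and all other variables are fixed to $0$. It has all resources, and those parties whose agents are all among its variables. An optimal solution of the whole instance, with the other variables set to $0$, is feasible here and gives each of these parties at least $\omega^*$. Use the lexicographically least optimal solution of this program, or $0$ if it has no parties. Set the unsafe agents to~$0$.

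Each resource sees nonzero values from at most one component, so the combined vector $x^Z$ is feasible. A party $k$ gets at least $\omega^*$ if $B(h(k),2s)$ avoids $Z$, which has probability at least $1-\delta$. Hence $x=\E\,x^Z$ is feasible by convexity, and $b_k(x_k)\ge(1-\delta)\omega^*$ by concavity and nonnegativity. The value $x_v$ is a deterministic function of the inputs in $B(h(v),2r+s)$.
\end{proof}

\section{Definitions}\label{sec:def}

Fix integers $m\ge2$ and $s\ge1$. Let $\T$ be the Cayley graph of the group $\langle g_1,\dots,g_m\mid g_j^2=1\rangle$. This is the $m$-regular tree, and the edge $\{a,ag_j\}$ has \emph{colour} $j$. Left multiplication preserves edges and colours. Let $\T_t$ be the ball of radius $t$ around~$1$.

\begin{definition}
A \emph{placement} of depth $t$ is a network $G\in\F$ together with an injective map $\phi\colon\T_t\to G$ of dilation $s$; we denote it by $\phi$. An \emph{observable} of depth $t$ is a bounded real function $F$ of such placements that is determined by the identifiers of the nodes $\phi(a)$ and the local inputs in $B(\phi(1),st)$. Its \emph{shift} is the observable of depth $t+1$ given by
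\[
 (\tau_jF)(\phi)=F\bigl(a\mapsto\phi(g_ja)\bigr).
\]
\end{definition}

An observable is evaluated on a deeper placement by restriction. We identify two observables if they agree on all placements of some depth. The observables then form a vector space. Put
\[
 p(F)=\lim_{t\to\infty}\ \sup\{F(\phi):\phi\text{ has depth }t\};
\]
the supremum is nonincreasing in $t$.

\begin{definition}
An \emph{invariant mean} is a linear functional $M$ on the observables with $M(F)\le p(F)$ and $M(\tau_jF)=M(F)$ for all $F$ and $j$. A \emph{drain} consists of integer-valued observables $F_1,\dots,F_m$ of some depth $t$ such that
\begin{equation}\label{eq:drain}
 \sum_{j=1}^m(F_j-\tau_jF_j)(\phi)\ge1
\end{equation}
for every placement $\phi$ of depth $t+1$.
\end{definition}

In words, a drain is a local rule that puts a flow on any placed tree so that every vertex has positive net outflow.

\begin{example}
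For the rooted trees of Example~\ref{ex:rooted}, take $m=3$ and $s=1$. Let $F_j$ be $1$ if $\phi(g_j)$ is a child of $\phi(1)$, and $0$ otherwise. At most one of the three neighbours is the parent, so this is a drain.
\end{example}

\begin{lemma}\label{lem:mean}
If there is no drain, there is an invariant mean.
\end{lemma}
\begin{proof}
Placements of every depth exist, since otherwise the zero observables form a drain. Thus $p$ is finite and sublinear. Consider the subspace of all $F=\sum_j(F_j-\tau_jF_j)$. Suppose that $p(F)<0$ for such an $F$. After scaling, $F\le-m-1$ on all placements of some depth, and then the observables $\lfloor-F_j\rfloor$ form a drain. Hence $p\ge0$ on the subspace. By the Hahn--Banach theorem, the zero functional on the subspace extends to a linear functional $M\le p$.
\end{proof}

The following lemma is the core of this work. We take it for granted until Section~\ref{sec:measure}.

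\begin{lemma}\label{lem:key}
For all $D$, $m$ and $0<\epsilon<1$ there is an $s$ with the following property. Every family with degree bound $D$ that has a drain for $m$ and $s$ is $\epsilon$-fragile.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:treefree}]
Take $m=3$, so that $\T_t$ contains a complete binary tree of height $t$. For every $s$, a tree-free family has no placements of large depth, so the zero observables form a drain. Apply Lemma~\ref{lem:key}.
\end{proof}

\section{Anonymous Algorithm}\label{sec:anon}

Let $\Pi$ have degree $\Delta$, put $m=\Delta^2$, and assume that $M$ is an invariant mean for $m$ and $s$. Let $\A$ be an algorithm with horizon $T$. Assume that it has ratio $\alpha$ on those instances of $\Pi$ whose incidence graph is a tree and which are hosted injectively with dilation $s$ on members of $\F$. We turn $\A$ into an anonymous algorithm for all of $\Pi$.

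\subsection{Unfold and Place}

Let $\PP$ be any instance of $\Pi$, with ports. Colour each edge of its incidence graph with the pair formed by its port at the agent and its port at the constraint. This is a proper edge colouring with $m$ colours. Reading off colours identifies the non-backtracking walks from an object $z$ with a subtree of $\T$, in which the empty walk is~$1$.

Let $\PP(z,\ell)$ consist of the walks of length at most $\ell$, each a copy of the object at which it ends. We take $\ell$ even if $z$ is an agent and odd if $z$ is a constraint. Then every constraint keeps all its agents, so $\PP(z,\ell)$ is an instance of $\Pi$. As in~\cite{tight}, copying an optimal solution of $\PP$ gives a feasible solution of $\PP(z,\ell)$ in which every party gets at least the optimum $\omega^*$ of~$\PP$.

Fix an integer $N>\Delta D^{T+1}$, and let $\ell$ range over $4,8,\dots,4N$. Let $\phi$ be a placement of depth $t=\max\{4N+2,T\}$. Call $\ell$ \emph{bad} for $\phi$ if some vertex at distance $\ell$, $\ell+1$ or $\ell+2$ from $1$ is mapped into $B(\phi(1),T)$. Since $\phi$ is injective, at most $D^{T+1}$ values of $\ell$ are bad.

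For an agent $v$, put $F_v^\ell(\phi)=0$ if $\ell$ is bad. Otherwise host $\PP(v,\ell)$ by $\phi$, and let $F_v^\ell(\phi)$ be the output of $\A$ for the agent at the root. Each $F_v^\ell$ is an observable with values in $[0,1]$. The anonymous algorithm outputs
\begin{equation}\label{eq:output}
 x_v=M(F_v),\qquad\text{where } F_v=\frac1N\sum_\ell F_v^\ell .
\end{equation}
This depends only on $\PP(v,4N)$ and its ports, so the horizon is~$4N$.

\subsection{Feasibility}

Consider a constraint $c$. For $v\in V_c$, let $j(v)$ be the colour of the edge $\{v,c\}$.

\begin{lemma}\label{lem:couple}
Let $\phi$ have depth $t+1$, and let $y^\ell$ be the output of $\A$ on the agents of the root of $\PP(c,\ell+1)$, hosted by $\phi$. The vector $\bigl((\tau_{j(v)}F_v^\ell)(\phi)\bigr)_{v\in V_c}$ is obtained from $y^\ell$ by setting some coordinates to $0$. It equals $y^\ell$ for all but at most $\Delta D^{T+1}$ values of~$\ell$.
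\end{lemma}
\begin{proof}
Let $g=g_{j(v)}$. Left multiplication by $g$ maps $\PP(v,\ell)$ onto the ball of radius $\ell$ around $g$ in $\PP(c,\ell+1)$. This ball and $\PP(c,\ell+1)$ differ only at objects whose distance from $g$ is $\ell$, $\ell+1$ or $\ell+2$. If $\ell$ is not bad for $a\mapsto\phi(ga)$, none of these objects is hosted in $B(\phi(g),T)$. Then $\A$ gives the same output at $\phi(g)$ in both instances. If $\ell$ is bad, the coordinate is $0$. Each of the at most $\Delta$ agents in $V_c$ has at most $D^{T+1}$ bad values.
\end{proof}

\begin{lemma}\label{lem:convex}
If a closed convex set contains the vector $\bigl((\tau_{j(v)}F_v)(\phi)\bigr)_{v\in V_c}$ for every $\phi$ of depth $t+1$, then it contains~$x_c$.
\end{lemma}
\begin{proof}
By invariance, $x_v=M(\tau_{j(v)}F_v)$. For a closed half-space the claim follows from linearity and $M\le p$. A closed convex set is an intersection of closed half-spaces.
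\end{proof}

\begin{corollary}\label{cor:feas}
The output~\eqref{eq:output} is feasible.
\end{corollary}
\begin{proof}
The bound $M\le p$ gives $x_v\in[0,1]$. For a resource $i$ we have $y^\ell\in Y_i$. The set $Y_i$ is closed under setting coordinates to $0$ and under averaging over $\ell$. Apply Lemmata~\ref{lem:couple} and~\ref{lem:convex}.
\end{proof}

\subsection{Approximation Guarantee}

\begin{corollary}\label{cor:apx}
For each party $k$,
\[
 b_k(x_k)\ge\bigl(1-\Delta D^{T+1}/N\bigr)\,\omega^*/\alpha .
\]
\end{corollary}
\begin{proof}
We have $b_k(y^\ell)\ge\omega^*/\alpha$. By Lemma~\ref{lem:couple}, concavity and nonnegativity, the stated bound holds for the vector in Lemma~\ref{lem:convex}. The vectors that satisfy the bound form a closed convex set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $\epsilon<1$ such that $\F$ is not $\epsilon$-fragile. Let $s_0$ be given by Lemma~\ref{lem:key} for $m=\Delta^2$. There is no drain for $m$ and $s_0$, so Lemma~\ref{lem:mean} gives an invariant mean. Letting $N\to\infty$ in Corollaries~\ref{cor:feas} and~\ref{cor:apx} shows that every $\A$ as above has $\alpha\ge\an(\Pi)$. Now use~\eqref{eq:trivial}.
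\end{proof}

\section{Presentation as a Measured Graph}\label{sec:measure}

We turn to the proof of Lemma~\ref{lem:key}. Put
\[
 \Phi=\epsilon/(16D^2),\qquad\lambda=1-\Phi^2 .
\]
Choose an integer $L\ge1$ such that
\begin{equation}\label{eq:L}
 64\,mLD\,\lambda^{2L}\le1,
\end{equation}
and let $s=2L$. Suppose, for a contradiction, that $\F$ has a drain $F_1,\dots,F_m$ of depth $t$ and is not $\epsilon$-fragile. Put $R=D^{(t+2)s+1}$. Our goal is a random placement for which the left side of~\eqref{eq:drain} averages to zero.

\subsection{Replace Labels by Tables}

Give each node of a network ports by ordering its neighbours by identifier. The \emph{table} of a node $u$ records the rooted ball $B(u,st)$ with its ports, up to isomorphism. It also records the values $F_j(\phi)$ for all placements of depth $t$ with $\phi(1)=u$. A node computes its table with horizon $st$. The $F_j$ are bounded and integer-valued, so only finitely many tables occur.

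Consider any connected graph of maximum degree at most $D$ that has ports and one of these tables at each node. Call it \emph{sound} if each table records the true ball around its node, and~\eqref{eq:drain} holds for every injective map of $\T_{t+1}$ of dilation $s$ when the values are read from the tables. This reading is unambiguous, because an isomorphism that preserves the root and the ports is unique. Each component of a member of $\F$ is sound.

Let $X_0$ be the set of rooted sound graphs up to isomorphism. Two of them are close if they agree on a large ball around the root. There are finitely many balls of each radius, and soundness is a condition on balls of bounded radius. Hence $X_0$ is a compact metrisable space.

Let $X$ be the standard Borel space of rooted sound graphs whose nodes also carry pairwise distinct infinite bit strings. Join two points of $X$ if they differ by moving the root along an edge. Because the strings are distinct, the component of a point $o\in X$ is a copy of the graph that $o$ describes. We therefore call the points of $X$ nodes.

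\subsection{Choose a Measure}

Let $W$ be the random walk on $X$ that moves to each neighbour with probability $1/D$ and otherwise stays put. Say that a set of nodes \emph{fragments} a graph if its removal leaves components of at most $R$ nodes.

\begin{lemma}\label{lem:mu}
There is a Borel probability measure $\mu$ on $X$ such that $\mu W\le2\mu$, and $\mu(Z)\ge\epsilon/2$ for every Borel set $Z$ that fragments~$X$.
\end{lemma}
\begin{proof}
A \emph{rule} decides whether to select a node from a ball of bounded radius around it, reading a bounded number of bits from each string. Viewed as subsets of $X$, the rules form an algebra that generates the Borel sets. Call a rule \emph{valid} if it fragments every sound graph, whatever the bits are. For a rule $Z$, let $q_Z\colon X_0\to[0,1]$ be the probability that the root is selected when the bits are independent and fair. This function is continuous.

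Let $\mathcal{C}$ be the convex hull of the functions $q_Z$ of the valid rules. If some member of $\mathcal{C}$ were below $\epsilon$ everywhere, the nodes could compute their tables and use the shared randomness to pick a rule, and $\F$ would be $\epsilon$-fragile. So $\mathcal{C}$ is disjoint from the open convex set $\{q\in C(X_0):\max q<\epsilon\}$. Separate the two sets by a nonzero continuous functional. It is positive, because the open set is closed under subtracting nonnegative functions. By the Riesz representation theorem, we obtain a probability measure $\mu_0$ on $X_0$ with $\int q_Z\,d\mu_0\ge\epsilon$ for every valid rule $Z$.

Adding fair bits turns $\mu_0$ into a measure $\mu_1$ on $X$. Put
\[
 \mu=\sum_{n\ge0}2^{-n-1}\mu_1W^n .
\]
Then $\mu W\le2\mu$, and $\mu(Z)\ge\epsilon/2$ for every valid rule. The first inequality shows that the neighbours of a Borel set $A$ have measure at most $2D\mu(A)$.

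Now let $Z$ be a Borel set that fragments $X$. Given $\eta>0$, choose a rule $Z'$ with $\mu(Z\triangle Z')\le\eta$. Extend $Z'$ by selecting also each node whose component outside $Z'$ has more than $R$ nodes. The result is a valid rule. Each added node lies in a connected set of $R+1$ nodes that avoids $Z'$. That set meets $Z$, so the node is within distance $R$ of $Z\setminus Z'$. Therefore
\[
 \epsilon/2\le\mu(Z)+\eta+(1+2D)^R\eta .
\]
Let $\eta\to0$.
\end{proof}

\subsection{Assign Weights}

The neighbours of a null set form a null set, so $\mu$ is quasi-invariant. We use the standard Radon--Nikodym cocycle of such a measure \cite[Section~8]{km}. After a null union of components is discarded, there is a positive Borel function $\rho$ on pairs of nodes in a common component such that $\rho(o,y)\rho(y,z)=\rho(o,z)$ and
\begin{equation}\label{eq:mtp}
 \int\!\sum_y f(o,y)\,d\mu(o)=\int\!\sum_y f(y,o)\rho(o,y)\,d\mu(o)
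\end{equation}
for every nonnegative Borel $f$. The sums run over the component of~$o$.

Within a component we write $\rho(y,z)=w(z)/w(y)$. The \emph{weights} $w$ are defined up to a common factor. By~\eqref{eq:mtp}, the density of $\mu W$ with respect to $\mu$ at $o$ is $\sum_yW(y,o)\rho(o,y)$. It is at most $2$ almost everywhere. Discarding another null union of components, we have
\begin{equation}\label{eq:ratio}
 w(z)\le2D\,w(y)\quad\text{for all adjacent }y,z .
\end{equation}
For adjacent nodes put
\[
 \kappa(y,z)=\min\{w(y),w(z)\}/(2D).
\]
For sets of nodes, $w(A)$ and $\kappa(A,A')$ denote the corresponding sums.

\section{Auxiliary Results}

\subsection{An Expanding Set}

\begin{lemma}\label{lem:S}
There is a Borel set $S$ with $\mu(S)>0$ such that
\[
 \kappa(A,S\setminus A)\ge\Phi\,w(A)
\]
for every $A\subseteq S$ that has at most $R$ nodes and lies in one component of~$X$.
\end{lemma}
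\begin{proof}
Call $A$ \emph{loose} in a set $S'\supseteq A$ if $A$ is connected, $|A|\le R$ and $\kappa(A,S'\setminus A)<\Phi w(A)$. Let $\partial A$ be the set of its neighbours in $S'\setminus A$. By~\eqref{eq:ratio}, $\kappa(y,z)\ge w(z)/(4D^2)$. Hence a loose set has $w(\partial A)\le(\epsilon/4)w(A)$.

Colour each node with the shortest prefix of its string that is shared by no other node within distance $2R+1$. Two nodes of one colour are more than $2R+1$ apart. Fix a sequence that lists each of the countably many colours infinitely often, and start from $S_0=X$. At stage $n$, each node of the $n$th colour that lies in a loose set of $S_n$ picks one such set $A$. It takes the first one in a fixed ordering of descriptions by ports. The sets $A\cup\partial A$ picked at one stage are disjoint. Remove them all to obtain $S_{n+1}$. All these operations are Borel.

Let $S=\bigcap_nS_n$. A set loose in $S$ would be loose in $S_n$ for all large $n$, and one of its nodes would later be removed. So $S$ has no loose sets. Summing over the connected parts of $A$ gives the stated inequality.

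Let $Z$ be the union of all removed sets $\partial A$. Apply~\eqref{eq:mtp} with $f(z,y)=w(y)/w(A)$ if $y\in A$ and $z\in\partial A$ for a picked set $A$, and $f=0$ otherwise. The left side is $\mu(Z)$. The integrand on the right is $w(\partial A)/w(A)$ if $o$ lies in a picked set $A$, and $0$ otherwise. Thus $\mu(Z)\le\epsilon/4$. The components outside $Z\cup S$ are the picked sets, so Lemma~\ref{lem:mu} gives $\mu(S)\ge\epsilon/4$.
\end{proof}

Let $P$ be the random walk on $S$ with $P(y,z)=\kappa(y,z)/w(y)$ for adjacent $y,z\in S$. It stays put with the remaining probability, which is at least $1/2$. We have $w(y)P(y,z)=w(z)P(z,y)$. The next statement is the usual Cheeger inequality.

\begin{corollary}\label{cor:cheeger}
For $A$ as in Lemma~\ref{lem:S}, the restriction of the matrix $P$ to $A$ has norm at most $\lambda$ on $\ell^2(A,w)$.
\end{corollary}
\begin{proof}
Let $f$ vanish outside $A$. Put
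\[
 E_\pm=\sum\kappa(y,z)\bigl(f(y)\pm f(z)\bigr)^2,
\]
summing over the edges within $S$. Since $\sum_z\kappa(y,z)\le w(y)/2$, we have $E_\pm\le\|f\|^2$. Apply Lemma~\ref{lem:S} to the sets $\{f^2>a\}$, integrate over $a>0$, and use the Cauchy--Schwarz inequality:
\[
 \Phi\|f\|^2\le\sum\kappa(y,z)\,|f(y)^2-f(z)^2|\le\sqrt{E_-E_+}.
\]
Hence $E_-\ge\Phi^2\|f\|^2$, and $\langle f,Pf\rangle=\|f\|^2-E_-$ lies between $0$ and $\lambda\|f\|^2$. The restriction is self-adjoint, so the claim follows.
\end{proof}

\subsection{Nodes of Comparable Weight}

The factor $\rho$ in~\eqref{eq:mtp} prevents flows from cancelling on average. We remove it by passing to a random level set of the weights.

Draw the root $o$ from $\mu$ conditioned on $S$. Independently draw $\sigma\in[1,2)$ with density $2\sigma^{-2}$. Scale the weights on the component of $o$ so that $w(o)=\sigma$, and let $U$ be the set of nodes $y\in S$ of this component with $1\le w(y)<2$.

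\begin{lemma}\label{lem:mtp}
Let $f(y,z)\ge0$ be a Borel function of the weighted component and two nodes $y,z\in U$, not depending on the root. Then
\[
 \E\sum_{y\in U}f(o,y)=\E\sum_{y\in U}f(y,o).
\]
\end{lemma}
\begin{proof}
Write $f(y,z;a)$ for the value under the scaling $w(y)=a$, taken as $0$ unless both nodes then lie in $U$. Put $\bar f(y,z)=\int_0^\infty f(y,z;a)\,2a^{-2}\,da$. The substitution $a=\sigma\rho(o,y)$ gives
\[
 \bar f(y,o)\rho(o,y)=\int_0^\infty f\bigl(y,o;\sigma\rho(o,y)\bigr)\,2\sigma^{-2}\,d\sigma .
\]
Apply~\eqref{eq:mtp} to $\bar f$ and divide by $\mu(S)$.
\end{proof}

For $y,z\in U$ put
\[
 Q(y,z)=w(y)P^{s}(y,z).
\]
This matrix is symmetric, and it vanishes at distances greater than $s$. We show that its norm on balls is exponentially small in $s$, whereas its average row sum is only polynomially small.

\begin{lemma}\label{lem:norm}
For each $y\in U$, the restriction of $Q$ to the set $U\cap B(y,(t+1)s)$ has Euclidean operator norm at most $2\lambda^s$.
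\end{lemma}
\begin{proof}
A walk of $s$ steps from this set stays in $A=S\cap B(y,(t+2)s)$, and $|A|\le R$. Let $P_A$ be the restriction of $P$ to $A$. By Corollary~\ref{cor:cheeger}, the matrix with entries $\sqrt{w(z)/w(z')}\,P_A^s(z,z')$ has Euclidean norm at most $\lambda^s$. The restriction of $Q$ is a principal submatrix of it, multiplied on both sides by the diagonal matrix with entries $\sqrt{w(z)}<\sqrt2$.
\end{proof}

\begin{lemma}\label{lem:rows}
We have $\E\sum_{y\in U}Q(o,y)\ge1/(8LD)$.
\end{lemma}
\begin{proof}
Let $y_0=o,y_1,\dots,y_{2L}$ follow the walk $P$. By~\eqref{eq:mtp}, this chain is stationary and reversible. So, given $y_L$, the numbers $\log_2\rho(y_L,y_0)$ and $\log_2\rho(y_L,y_{2L})$ are independent and identically distributed. By~\eqref{eq:ratio} and $\log_2(2D)\le D$, they lie in $[-LD,LD]$. Divide this range into $4LD$ intervals of length $1/2$. The two numbers fall in the same interval with probability at least $1/(4LD)$, and then $|\log_2\rho(y_0,y_{2L})|\le1/2$.

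The quantity in the lemma is the expectation of
\[
 \int_1^2\sigma\cdot\mathbf{1}\bigl[\sigma\rho(y_0,y_{2L})\in[1,2)\bigr]\cdot2\sigma^{-2}\,d\sigma .
\]
On the event just described, this integral is at least $\ln2>1/2$.
\end{proof}

\section{Random Trees}\label{sec:trees}

\subsection{Large Degree and Large Girth}

Put $\pi=Q/(4\lambda^s)$. By Lemma~\ref{lem:norm}, $\pi$ has norm at most $1/2$ on each of the balls considered there. In particular, its entries are at most $1/2$. Form a random graph $H_0$ on $U$ by joining each pair of distinct nodes $y,z$ independently with probability $\pi(y,z)$. Its edges join nodes within distance $s$, so its degrees are bounded.

Given the weighted component, the law of $H_0$ does not depend on the root. Taking conditional expectations, we see that Lemma~\ref{lem:mtp} also holds when $f$ depends on $H_0$.

Let $H_1$ be obtained from $H_0$ by deleting every edge that lies on a cycle of length at most $2t+2$.

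\begin{lemma}\label{lem:deg}
The expected degree of $o$ in $H_1$ exceeds $2(m-1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rows} and~\eqref{eq:L}, $\E\sum_y\pi(o,y)\ge2m$. Omitting the term $\pi(o,o)$, the expected degree in $H_0$ is at least $2m-1/2$.

Each deleted edge at $o$ is the first edge of a directed cycle that starts at $o$ and lies in $B(o,(t+1)s)$. The edges of a cycle are distinct, and hence independent. So the expected number of such cycles of length $n$ is at most the $(o,o)$ entry of the $n$th power of the restriction of $\pi$ to this ball. That entry is at most $2^{-n}$. The expected loss is therefore at most $\sum_{n\ge3}2^{-n}=1/4$.
\end{proof}

Starting from $H_1$, delete in rounds all nodes whose current degree is below $m$. Let $H$ be the subgraph induced by the nodes that are never deleted. Degrees are finite, so every node of $H$ has degree at least $m$ in~$H$.

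\begin{corollary}\label{cor:core}
The root lies in $H$ with positive probability.
\end{corollary}
\begin{proof}
When a node is deleted, let it send one unit to each neighbour present at the start of that round. It sends at most $m-1$ units. By Lemma~\ref{lem:mtp}, the root receives at most $m-1$ units in expectation. If the root is deleted, each of its edges in $H_1$ carries a unit in at least one direction. If this happened almost surely, its expected degree would be at most $2(m-1)$, contrary to Lemma~\ref{lem:deg}.
\end{proof}

\subsection{Averaging the Drain}

For $y\in H$, construct a random map $\phi\colon\T_{t+1}\to H$ as follows. Put $\phi(1)=y$, and map $g_1,\dots,g_m$ to a uniformly random sequence of distinct $H$-neighbours of $y$. Continue outwards with independent choices. Map the $m-1$ children of a vertex $a$ to a uniformly random sequence of distinct $H$-neighbours of $\phi(a)$, avoiding the image of the parent of~$a$.

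This map takes paths to non-backtracking walks, and $H$ has no cycles of length at most $2t+2$. So $\phi$ is injective. It has dilation $s$, and by soundness it satisfies~\eqref{eq:drain}.

For an edge $\{y,z\}$ of $H$, let $f_j(y,z)$ be the expectation of $F_j(\phi)$ over this construction, given $\phi(1)=y$ and $\phi(g_j)=z$.

\begin{lemma}\label{lem:flow}
For every $y\in H$,
\[
 \sum_{j=1}^m\ \sum_{z:\{y,z\}\in H}\bigl(f_j(y,z)-f_j(z,y)\bigr)\ge\deg_H(y).
\]
\end{lemma}
\begin{proof}
Condition on $\phi(1)=y$ and $\phi(g_j)=z$. The other $m-1$ neighbours of $1$ are then mapped to a uniformly random sequence of distinct neighbours of $y$ other than $z$. Thus the two sides of the edge $\{1,g_j\}$ are grown independently and by the same procedure. Consequently $a\mapsto\phi(g_ja)$ has, on $\T_t$, the law of the construction with $y$ and $z$ exchanged. The conditional expectation of $(\tau_jF_j)(\phi)$ is therefore $f_j(z,y)$.

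Without the conditioning on $z$, each $\phi(g_j)$ is a uniformly random neighbour of $y$. Take expectations in~\eqref{eq:drain} and multiply by $\deg_H(y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Extend each $f_j$ by $0$ outside the edges of $H$, and take $y=o$ in Lemma~\ref{lem:flow}, with $\deg_H(o)=0$ if $o\notin H$. The $f_j$ and the degrees are bounded. Lemma~\ref{lem:mtp}, applied to the positive and negative parts of $f_j$, shows that the left side has expectation $0$. By Corollary~\ref{cor:core}, the right side has positive expectation. This is the desired contradiction.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:treefree} are now proved.

\section{Consequences}\label{sec:cons}

\subsection{Blind Algorithms}

\begin{lemma}\label{lem:ids}
If a blind local algorithm has ratio $\alpha$ on all instances of $\Pi$ whose incidence graph is a tree, then $\an(\Pi)\le\alpha$.
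\end{lemma}
\begin{proof}
Let $\ell$ be even and larger than the horizon. Agent $v$ gives the objects of $\PP(v,\ell)$ uniformly random distinct identifiers from $\{1,\dots,\Delta^{\ell+2}\}$, and outputs the expected value of the root variable. If $c$ is an adjacent constraint, the same experiment on $\PP(c,\ell+1)$ gives the copy of $v$ an identically distributed view. So $x_c$ is an average of outputs on $\PP(c,\ell+1)$. Convexity and concavity give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Suppose that $\F$ is tree-free. By composing maps, the incidence graphs of $\Pi[\F,s]$, with all identifier assignments, form a tree-free family. Apply Theorems~\ref{thm:treefree} and~\ref{thm:main}(a), hosting each instance on its own incidence graph.

Otherwise all complete binary trees embed in members of $\F$ with some dilation $s_1$. Every finite tree of maximum degree at most $\Delta$ embeds in a complete binary tree with dilation $\Delta$. For $s\ge\Delta s_1$, Lemma~\ref{lem:ids} gives the lower bound $\an(\Pi)$. Anonymous algorithms give the upper bound.
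\end{proof}

\begin{example}\label{ex:exp}
Call $n\ge0$ \emph{idle} if $n\bmod4^j\ge4^j-j$ for some $j\ge1$. Take the rooted tree in which a node of depth $n$ has one child if $n$ is idle, and two otherwise. As $\sum_jj/4^j=4/9$, there are at least $2^{5n/9}$ nodes of depth~$n$.

This tree nevertheless forms a tree-free family. Given $s$, choose $k$ with $2^k>4ks+1$, and then $j$ much larger than $ks$. Every $4^j$ levels there is a band of $j$ idle levels, made of disjoint paths. In a deep complete binary tree, each vertex has at least $2^k$ vertices within distance $2k$. An injective map of dilation $s$ must therefore avoid the middle $s$ levels of every band. Its image then lies in a single component of what remains, and these components have bounded size.
\end{example}

\subsection{Minor-Closed Classes and Cayley Graphs}

In the next two statements, the family contains all identifier assignments.

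\begin{corollary}\label{cor:minor}
Let $D\ge3$. The graphs of maximum degree at most $D$ in a minor-closed class of finite graphs, labelled only with identifiers, are locally fragile if and only if the class excludes some forest.
\end{corollary}
\begin{proof}
Suppose that the class contains all forests and the family is locally fragile. Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:ids} then give $\an=1$ for max-min LPs with $\Delta=\Delta_I=3$ and $\Delta_K=2$, contrary to~\eqref{eq:known}.

If the class excludes a forest, it has bounded pathwidth~\cite{rs}. Replacing each bag by its radius-$s$ neighbourhood shows that the $s$th powers of the networks also have bounded pathwidth. Complete binary trees do not, so Theorem~\ref{thm:treefree} applies.
\end{proof}

In particular, planarity by itself does not help.

\begin{corollary}
A Cayley graph of a finitely generated group, in which each node knows the generator on each of its edges, is locally fragile if and only if the group is amenable.
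\end{corollary}
\begin{proof}
If the group is amenable, choose a nonempty finite set $A$ with $|aA\triangle A|\le\eta|A|$ for each generator or inverse generator $a$. Draw random priorities from a large range, breaking ties by identifier. Node $g$ picks the node of least priority in $gA$, and joins $Z$ if a neighbour picks differently. This has probability at most $D\eta$ plus the probability of a tie. The remaining components have at most $|A|$ nodes.

If the group is not amenable, there is a $\delta>0$ such that every finite set $A$ has at least $\delta|A|$ boundary edges. Suppose that the family is $\epsilon$-fragile with horizon $r$. Permute the identifiers in $B(1,3r+1)$ uniformly at random. Let each node of a component $A$ of $G-Z$ send $1/|A|$ to the outer end of each boundary edge of $A$. By translation, the expected amount sent from $1$ to $g$ equals that from $g^{-1}$ to $1$. A node outside $Z$ sends at least $\delta$, and a node in $Z$ receives at most $D$. Hence $\delta(1-\epsilon)\le D\epsilon$, which fails for small~$\epsilon$.
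\end{proof}

\subsection{\'Etale Groupoids}

Let $\GG$ be a locally compact Hausdorff \'etale groupoid with compact unit space, and let $\GG_u$ be the set of arrows with source $u$. It is \emph{fibrewise supramenable} if, for each compact $C$ and $\eta>0$, every nonempty $E\subseteq\GG_u$ contains a nonempty finite $A$ with $|CA\cap E|\le(1+\eta)|A|$. By \cite[Proposition~3.2]{lmw}, there is then a compact $C'$, depending only on $C$ and $\eta$, such that $A$ can be chosen inside $C'\gamma$ for any given $\gamma\in E$.

The groupoid is \emph{topologically amenable} if, for each compact $C$ and $\eta>0$, there is a continuous system of probability vectors $\nu_u$ on $\GG_u$ with $\|\nu_{u'}\gamma-\nu_u\|_1\le\eta$ for every arrow $\gamma\in C$ from $u$ to $u'$. Liu, Ma and Wu \cite[Section~1]{lmw} leave open whether the first property implies the second.

\begin{corollary}\label{cor:groupoid}
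If $\GG$ is fibrewise supramenable, then it is topologically amenable.
\end{corollary}
\begin{proof}
Given $C$, choose a continuous $f\colon\GG\to[0,1]$ with compact support $C_1$ that is invariant under inversion and equals $1$ on $C$ and on the units. For $0<\theta<1$, join distinct $\gamma,\gamma'\in\GG_u$ if $f(\gamma'\gamma^{-1})>\theta$. A compact set meets the fibres in boundedly many points, so the degrees are bounded. Let $\F$ consist of the components of these graphs, for all $u$ and $\theta$, with all identifier assignments.

We claim that $\F$ is tree-free. Take $C'$ for $C_1^s$ and $\eta=1/2$. Suppose that a very deep binary tree embeds with dilation $s$ and root $\gamma$. As $|C'\gamma|$ is bounded, some level of the tree avoids $C'\gamma$. Let $E$ be the image of the tree down to that level. Every $A\subseteq E\cap C'\gamma$ has $2|A|$ children in $C_1^sA\cap E$, a contradiction.

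By Theorem~\ref{thm:treefree}, $\F$ is $\epsilon$-fragile, say with horizon $r$. Run the algorithm with uniformly random distinct identifiers from $\{1,\dots,D^{2r+3}\}$ on $B(\gamma,2r+1)$. Take the uniform distribution on the component of $\gamma$ outside $Z$, or the point mass at $\gamma$ if $\gamma\in Z$. Let $\nu_\gamma$ be its expectation, averaged also over uniform $\theta$. Right multiplication is an isomorphism of our graphs, so $\nu_{u'}\gamma=\nu_\gamma$. An arrow $\gamma\in C$ is equal or adjacent to its source $u$. Using one assignment on $B(u,2r+2)$, the two lie in a common component with probability at least $1-2\epsilon$. Hence $\|\nu_\gamma-\nu_u\|_1\le4\epsilon$.

It remains to check continuity. Surround the finitely many points of $C_1^{2r+1}\cap\GG_u$ by disjoint open bisections. These cover $C_1^{2r+1}\cap\GG_{u'}$ for all $u'$ near $u$, and the numbers $f(\gamma'\gamma^{-1})$ vary continuously along them. So they identify the balls of radius $2r+1$ around $u$ and $u'$, except for a set of $\theta$ whose measure tends to $0$ as $u'\to u$. Thus $u\mapsto\nu_u$ is continuous.
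\end{proof}

\end{document}
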